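\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\QED}{\hfill$\Box$}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}

\title{An Arcsine Exponent for Endpoint Estimation under Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Wang, Constantinescu, Zhang and Ling (2023) estimate the common endpoint of two
competing Weibull risks at rate $n^{-1/2}$ when the shapes exceed two and are well
separated. We determine how far this rate extends. Suppose that the total weight of
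the risks is bounded and that the smallest shape $\alpha>2$ has weight bounded away
from zero. With $o(\log n)$ risks, the rate $n^{-1/2+o(1)}$ is attainable without any
separation. With an arbitrary number of risks and no upper bound on their shapes, the
minimax rate is exactly $n^{-\kappa}$, where $\kappa=(2/\pi)\arcsin(\alpha^{-1/2})$.
This lies strictly between the parametric rate and the rate of the sample minimum.
The lower bound uses only $O(\log n\log\log n)$ risks, and an explicit estimator
attains it. For bounded shapes the exponent is a ratio of elliptic integrals, and our
bounds agree up to a logarithmic factor. Finally, if there are at most $k$ risks but
weak risks of shape below $\alpha$ are allowed, the minimax rate is
$n^{-1/\min(\alpha,2k)}$, except at $\alpha=2k$, where it is $(n\log n)^{-1/\alpha}$.
\end{abstract}

\section{Introduction}

Among the three limit types for sample minima, the Weibull law
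$1-\exp(-c(x-\theta)_+^{\alpha})$ is the one with a finite lower endpoint $\theta$. Its
extreme value index is $\xi=-1/\alpha$. From $n$ independent observations, $\theta$ can
be estimated at rate
\begin{equation}\label{classical}
n^{-1/\alpha}\quad(\alpha<2),\qquad (n\log n)^{-1/2}\quad(\alpha=2),\qquad
n^{-1/2}\quad(\alpha>2),
\end{equation}
see \citet{Woodroofe} and \citet{Smith}. The sample minimum has error of order
$n^{-1/\alpha}$ in all three cases, so it can be improved substantially when $\alpha>2$.

When each observation is the extreme of several independent sources, the limit laws
include products of extreme value laws. These \emph{accelerated} laws were obtained by
\citet{Cao} under linear normalization and by \citet{Hu} under power normalization.
For minima of Weibull type with a common endpoint, the distribution function is
\begin{equation}\label{model}
F(x)=1-\e^{-V(x)},\qquad
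V(x)=\sum_{j=1}^k c_j(x-\theta)_+^{s_j}=\int (x-\theta)_+^s\,\mu(ds).
\end{equation}
Here $\mu=\sum_jc_j\delta_{s_j}$ records the shapes $s_j\ge1$ and weights $c_j>0$. The
source that produced an observation is not recorded. With $\theta$ known, this is the
poly-Weibull model of \citet{Berger}. For $k=2$, \citet[Theorem 3.2]{Hu} obtain the
rate $n^{-1/2}$ for a root of the likelihood equations when $2<s_1<s_2-2$, and the
endpoint rate $(n\log n)^{-1/2}$ when $2=s_1<s_2-1$.

Two other lines of work are close to this problem. \citet{Hall} improves on the sample
minimum when $F(\theta+x)=cx^\alpha(1+O(x^\ell))$. In Eq.~\eqref{model}, however,
$\ell$ is at most the gap between the two smallest shapes, and the guaranteed gain
vanishes with this gap. In finite mixtures, the rates for estimating the mixing measure
deteriorate as the number of components grows \citep{Heinrich}. \citet{Gusmao} find a
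similar effect when detecting nearby shapes in grouped data from products of Fr\'echet
laws with a known endpoint. \citet{Ho} show that shapes differing by one make Gamma
mixtures degenerate, through an identity parallel to $(x^s)'=sx^{s-1}$. These results
leave two questions open.
\begin{itemize}
\item[A.] How accurately can the endpoint be estimated when there are many competing
risks whose shapes are not separated?
\item[B.] For a fixed number of risks, what replaces Eq.~\eqref{classical} when some of
the risks may be very weak?
\end{itemize}

Theorem~\ref{main} answers Question A when the total weight is bounded and the smallest
shape $\alpha>2$ has weight bounded below. If the other shapes and their number are
unrestricted, the minimax rate is
\[
n^{-\frac2\pi\arcsin\sqrt{-\xi}},\qquad \xi=-1/\alpha .
\]
Theorem~\ref{weak} answers Question B. With $k$ risks, the critical shape in
Eq.~\eqref{classical} moves from $2$ to $2k$, and the rate beyond it becomes
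$n^{-1/(2k)}$.

The arcsine exponent is half of a harmonic measure. Such exponents are familiar in
analytic continuation \citep{Trefethen}, and \citet{Brown} find one of arcsine form for
a different problem, the extrapolation of completely monotone functions.
\citet{Polyanskiy} use complex analysis to obtain minimax rates for linear functionals
of mixing measures. Our lower bound uses Carleman's device of a quenching function
\citep{Aizenberg}. Our bounds for few risks use squared annihilating polynomials, as in
\citet{Lindsay}, on a geometric grid, as in \citet{Gusmao}. The additional difficulty
here is that the endpoint enters nonlinearly. A shift acts on every risk at once,
including the risks introduced to conceal it.

Section~\ref{sec:main} states the rates. Section~\ref{sec:disc} gives the estimator and
discusses unknown $\alpha$ and power normalization. Section~\ref{sec:ex} contains
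examples. All proofs are in the Appendix.

\section{Main Results}\label{sec:main}

Let $X_1,\dots,X_n$ be independent with the law $P_{\theta,\mu}$ of Eq.~\eqref{model},
and let $X_{(1)}\le\dots\le X_{(n)}$ be their order statistics. Fix $L\ge4$ and write
$\|\mu\|=\sum_jc_j$. We consider two classes of laws. In both, $\theta\in\mathbb R$ is
arbitrary, $\|\mu\|\le L$, and $\mu$ has at most $k$ atoms. The value $k=\infty$ allows
any finite number of atoms.
\begin{itemize}
\item In $\cQ_k(\alpha,b)$, where $\alpha<b\le\infty$, all shapes lie in $[\alpha,b]$
and $\mu(\{\alpha\})\ge1/L$.
\item In $\cR_k(\alpha)$, all shapes lie in $[1,\infty)$ and $\mu([1,\alpha])\ge1/L$.
\end{itemize}
In the second class the risk with the smallest shape may be arbitrarily weak.

We call $r_n$ a \emph{lower rate} for a class, which may depend on $n$, if for some $c>0$
\[
\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_P\
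P\big(|\widehat\theta-\theta|\ge cr_n\big)>0 .
\]
We call $r_n$ \emph{attainable} if some estimator satisfies
$\widehat\theta-\theta=O_P(r_n)$ uniformly over the class. An attainable lower rate is
the \emph{minimax rate}.

For $\alpha>2$ and $\alpha/2\le u\le\alpha$, define
\begin{equation}\label{A}
A(u)=\int_u^\alpha\frac{1}{\sqrt{t(\alpha-t)}}
\left[1-\Big(\frac{2t-\alpha}{2b-\alpha}\Big)^2\right]^{-1/2}dt,
\qquad \kappa(\alpha,b)=\frac{A(\alpha-1)}{2A(\alpha/2)} .
\end{equation}
For $b=\infty$ the bracket equals one. Then $A(u)=\arccos(2u/\alpha-1)$ and
\begin{equation}\label{arcsine}
\kappa(\alpha,\infty)=\frac2\pi\arcsin\frac1{\sqrt\alpha}.
\end{equation}

\begin{theorem}\label{main}
Let $2<\alpha<b\le\infty$ and $\kappa=\kappa(\alpha,b)$. Then $1/\alpha<\kappa<1/2$, and
the following hold for some constant $C=C(\alpha,b)$.
\begin{itemize}
\item[(i)] If $b=\infty$ and $k_n\ge C\log n\log\log n$, then $n^{-\kappa}$ is a lower
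rate for $\cQ_{k_n}(\alpha,b)$. If $b<\infty$ and $k_n\ge C\log n$, then
$(n\log n)^{-\kappa}$ is a lower rate for $\cQ_{k_n}(\alpha,b)$.
\item[(ii)] The rate $n^{-\kappa}$ is attainable over $\cQ_\infty(\alpha,b)$.
\item[(iii)] If $k_n=o(\log n)$, then $4^{(\alpha+1)k_n}n^{-1/2}=n^{-1/2+o(1)}$ is
attainable over $\cQ_{k_n}(\alpha,b)$.
\end{itemize}
In particular, the minimax rate over $\cQ_\infty(\alpha,\infty)$ is $n^{-\kappa}$, with
$\kappa$ given by Eq.~\eqref{arcsine}.
\end{theorem}

Part (iii) extends the endpoint rate $n^{-1/2}$ of \citet{Hu} to any fixed number of
risks, with no gap condition, by means of a minimum distance estimator. Part (i) shows
that such an extension fails for every estimator once the number of risks is roughly
logarithmic in $n$.

The mechanism is as follows. A shift by $\eps$ adds a term of order $\eps x^{\alpha-1}$
to $V$. The exponent $\alpha-1$ is not an admissible shape, but many risks with shapes
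in $[\alpha,b]$ can imitate it together. Sampling noise at $x$ has size
$n^{-1/2}x^{\alpha/2}$. In the plane of complex exponents, the weights are therefore
controlled on the slit $[\alpha,b]$ and the noise on the line $\re z=\alpha/2$. The
harmonic measure of this line, seen from $\alpha-1$, is $2\kappa$.

The next theorem allows weak risks with shapes below $\alpha$.

\begin{theorem}\label{weak}
Fix $\alpha\ge1$ and $1\le k\le\infty$. The minimax rate over $\cR_k(\alpha)$ is
\[
n^{-1/\alpha}\quad(\alpha<2k),\qquad (n\log n)^{-1/(2k)}\quad(\alpha=2k),\qquad
n^{-1/(2k)}\quad(\alpha>2k).
\]
\end{theorem}

\begin{remark}
a) For $k=1$, Theorem~\ref{weak} gives the rates in Eq.~\eqref{classical}. For
$k=\infty$, it shows that the sample minimum is rate optimal for every $\alpha$. Hence
Theorem~\ref{main}(ii) fails if shapes below $\alpha$ are admitted.

b) Theorem~\ref{main} leaves a factor $(\log n)^\kappa$ undetermined when $b<\infty$. It
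also does not determine the rate for $k_n$ between the ranges of parts (i) and (iii).
\end{remark}

\section{Discussions}\label{sec:disc}

\subsection{The Estimator and Unknown Extreme Value Index}\label{sec:est}

We describe the estimator of Theorem~\ref{main}(ii) for $b=\infty$. It uses a working
shape $a$, which we take to be $\alpha$ when $\alpha$ is known. Put $N=\pi^{-1}\log n$ and
$A_a(z)=\arccos(2z/a-1)$, and define
\begin{equation}\label{g}
\varphi(z)=z^{-3}4^{-z}\cosh\big(NA_a(z)\big),\qquad
g(x)=\frac1{2\pi i}\int_{\re z=a/2}\varphi(z)x^{-z}\,dz,\quad x>0 .
\end{equation}
Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to
$1$ on $[2,\infty)$. Let $x_n=n^{-1/a}$ and $g_n(x)=g(x)\chi(x/x_n)$, with $g_n(x)=0$ for
$x\le0$. The estimator is
\begin{equation}\label{estimator}
\widehat\theta(a)=\sup\{t\le X_{(1)}:T_n(t)\le0\},\qquad
T_n(t)=\sum_{i=1}^n\frac{g_n(X_{(i)}-t)}{n-i+1}.
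\end{equation}
It does not estimate the individual risks or their number. At any prescribed confidence
level, it can be used without knowing $\alpha$ and with no loss in rate.

\begin{theorem}\label{adapt}
For each $\gamma\in(0,1)$ there is an estimator $\widehat\theta$, depending only on
$\gamma$ and $L$, with the following property. For every $\alpha>2$ there is $M<\infty$
such that
\[
\limsup_{n\to\infty}\ \sup_{P\in\cQ_\infty(\alpha,\infty)}
P\big(|\widehat\theta-\theta|>Mn^{-\kappa(\alpha,\infty)}\big)\le\gamma .
\]
\end{theorem}

\subsection{Maxima and Power Normalization}

If $X\sim P_{\theta,\mu}$, then $-X$ is accelerated $l$-max stable. In the notation of
\citet{Hu}, $\e^{-X}$ and $-\e^{X}$ are accelerated $p$-max stable, with factors of
$p$-types $H_{2,s_j}$ and $H_{4,s_j}$ respectively. Their negatives are accelerated
$p$-min stable. These maps are one-to-one, so they preserve the statistical experiment.
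All three theorems therefore hold for the endpoints of these laws. Under power
normalization, the error is measured on the logarithmic scale.

\section{Examples}\label{sec:ex}

\begin{example}[Shape four]
Let $\alpha=4$. Over $\cQ_k(4,\infty)$ with $k$ fixed, the rate $n^{-1/2}$ is attainable.
Since $\arcsin(1/2)=\pi/6$, the minimax rate over $\cQ_\infty(4,\infty)$ is $n^{-1/3}$.
If weak risks of smaller shape are allowed, the minimax rate is $(n\log n)^{-1/4}$ for
two risks and $n^{-1/4}$ for three or more.
\end{example}

\begin{example}[One Weibull risk and two]
Consider the cumulative hazards $(x+\eps)_+^5$ and $x_+^5+5\eps x_+^4$. Their endpoints
differ by $\eps$, but by Eq.~\eqref{pair} the squared Hellinger distance between the two
laws is $O(\eps^4)$. Thus one weak risk conceals a shift of order $n^{-1/4}$. In
particular, the rate $n^{-1/2}$ cannot hold uniformly over the two-risk model, even with
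both shapes in $[4,5]$.
\end{example}

Table~\ref{tab} compares the exponents for several shapes.

\begin{table}[ht]
\centering
\caption{Exponent $r$ in the minimax rate $n^{-r}$, to three decimals. The starred entry
carries a logarithmic factor.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Class & $\alpha=3$ & $\alpha=4$ & $\alpha=6$ & $\alpha=10$\\
\midrule
$\cR_1(\alpha)$ & 0.500 & 0.500 & 0.500 & 0.500\\
$\cQ_\infty(\alpha,\infty)$ & 0.392 & 0.333 & 0.268 & 0.205\\
$\cR_2(\alpha)$ & 0.333 & 0.250$^*$ & 0.250 & 0.250\\
$\cR_\infty(\alpha)$ & 0.333 & 0.250 & 0.167 & 0.100\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Appendix}

Throughout, $n$ is large and $\lambda=V'$ denotes the hazard. The positive constants
$c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\alpha,b,L$. They do
not depend on $n$ or on the law within its class.

\subsection{Preliminary Lemmas}

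\begin{lemma}\label{hell}
Let $P,\widetilde P$ be laws of the form \eqref{model}, with densities $f,\widetilde f$,
and put $h^2=\int(f^{1/2}-\widetilde f^{1/2})^2$. If $P$ has endpoint $\theta$ and
$\theta<x_1<x_2\le\infty$, then
\[
h^2\le V(x_1)+\widetilde V(x_1)
+\int_{x_1}^{x_2}\frac{(\lambda-\widetilde\lambda)^2}{\lambda}\,\e^{-V/2}dx
+2\e^{-V(x_2)/2}.
\]
If a class contains pairs with $h^2\lesssim1/n$ whose endpoints differ by $\eps_n$, then
$\eps_n$ is a lower rate.
\end{lemma}

\noindent\textit{Proof.} Since $\int(\lambda+\widetilde\lambda)\e^{-(V+\widetilde V)/2}=2$,
we have $h^2=\int(\lambda^{1/2}-\widetilde\lambda^{1/2})^2\e^{-(V+\widetilde V)/2}$. Bound
the square by $(\lambda-\widetilde\lambda)^2/\lambda$ on $[x_1,x_2]$ and by
$\lambda+\widetilde\lambda$ elsewhere. The last claim is Le Cam's two-point bound: the
two error probabilities of any test between $P^n$ and $\widetilde P^n$ sum to at least
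$\frac12(1-h^2/2)^{2n}$ \citep[Section 2.4]{Tsybakov}.\QED

\begin{lemma}\label{binom}
For real $p,q\ge0$ and $0<|t|\le x$,
\[
\Big|(x+t)^p-\sum_{0\le j<q}\binom pj t^jx^{p-j}\Big|\le2^{p+1}|t|^qx^{p-q}.
\]
\end{lemma}

\noindent\textit{Proof.} By the binomial series, it suffices to show that
$\sum_j|\binom pj|\le2^{p+1}$. For $0<p\le1$ the coefficients with $j\ge1$ alternate in
sign, and the sum equals $2$. For $p=0$ it equals $1$. Increasing $p$ by one at most
doubles the sum.\QED

\medskip
We next collect the properties of $A$, for $2<\alpha<b\le\infty$. Put $K=A(\alpha/2)$.
The integrand in Eq.~\eqref{A} is strictly increasing on $[\alpha/2,\alpha)$. Hence
$A(\alpha-d)$ is strictly increasing, and $A(\alpha-d)/d$ is strictly decreasing, in
$d\in(0,\alpha/2]$. This gives $1/\alpha<\kappa<1/2$. It also gives, for integers $j\ge1$,
\begin{equation}\label{concave}
A(u)\le jA(\alpha-1)\qquad\text{if }\max(\alpha-j,\alpha/2)\le u\le\alpha,
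\end{equation}
with strict inequality when $j\ge2$. Since $\alpha\kappa>1$, we can fix a real $q$ with
\begin{equation}\label{q}
1+\alpha(1/2-\kappa)<q<\alpha/2 .
\end{equation}
Then $q>1$, $q\kappa>1/2$, and $u_0:=\alpha-q>\alpha/2$.

Continue $A$ analytically to $D=\{\re z>\alpha/2\}\setminus[\alpha,\infty)$. In the
variable $2t/\alpha-1$, Eq.~\eqref{A} is the elliptic integral of the first kind. By the
Schwarz--Christoffel formula \citep{Nehari}, $A$ maps $D$ onto a rectangle
$\{0<\re w<K,\ |\operatorname{Im}w|<K'\}$. For $b=\infty$ this is a strip, with
$K=\pi/2$ and $K'=\infty$. The boundary values are as follows.
\begin{itemize}
\item On the line $\re z=\alpha/2$, we have $\re A=K$.
\item For $v\in[\alpha,b]$, we have $A(v\pm i0)=\mp i\tau(v)$, where
$0\le\tau(v)\lesssim\sqrt{v-\alpha}$.
\item For $v>b$, the values $A(v\pm i0)$ differ by $2iK'$.
\end{itemize}
Call $N\ge1$ \emph{admissible} if $b=\infty$, or if $b<\infty$ and
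$NK'\in\pi\mathbb Z$. For admissible $N$, the function $\e^{-NA}$ is analytic on
$\{\re z>\alpha/2\}\setminus[\alpha,b]$ and has modulus at most one. Because $\cosh$ is
even, $\cosh(NA)$ is analytic on the whole half-plane. Its modulus is at most $\e^{NK}$
there and at most one on $[\alpha,b]$.

The next lemma expresses a power below $\alpha$ through admissible powers. Put
$\rho(v)=(v-\alpha)^{-1/2}8^{-v}$ on $(\alpha,b)$, and note that $\int\rho<1/2$.

\begin{lemma}\label{carleman}
Let $N$ be admissible, $R\ge2$ and $u_0<u<\alpha$. There are real functions $W(u,\cdot)$
and $r_u$ such that
\[
ux^{u-1}=\int_\alpha^b vx^{v-1}W(u,v)\,dv+r_u(x),\qquad 0<x\le R .
\]
For every integer $j\ge\alpha-u$ they satisfy, with $C$ depending only on $\alpha$ and $b$,
\[
|W(u,v)|\le C\e^{jNA(\alpha-1)}\rho(v),\qquad
\Big(\int_0^Rr_u(x)^2x^{1-\alpha}dx\Big)^{1/2}\le CR^{\alpha/2}\e^{jNA(\alpha-1)-NK}.
\]
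\end{lemma}

\noindent\textit{Proof.} Let $w(z)=z^{-2}(4R)^{-z}\e^{-NA(z)}$. On
$\{\re z>\alpha/2\}\setminus[\alpha,b]$, the function
\[
z\longmapsto\frac{zx^{z-1}w(z)}{w(u)(z-u)}
\]
is $O(|z|^{-2})$ at infinity. Its only pole is $u$, with residue $ux^{u-1}$. Apply the
residue theorem. The two banks of $[\alpha,b]$ give the stated integral, with
\[
W(u,v)=\frac{u^2}{v^2}\,(4R)^{u-v}\,\e^{NA(u)}\,\frac{\sin(N\tau(v))}{\pi(v-u)} .
\]
The line $z=\alpha/2+iy$ gives
\[
r_u(x)=-\frac{x^{\alpha/2-1}}{2\pi}\int_{\mathbb R}x^{iy}\frac{zw(z)}{w(u)(z-u)}\,dy .
\]
On this line, $|z-u|\ge u_0-\alpha/2$ and
$|zw(z)/w(u)|\lesssim|z|^{-1}R^{\alpha/2}\e^{NA(u)-NK}$. Plancherel's theorem in the
variable $\log x$, together with Eq.~\eqref{concave}, gives the bound on $r_u$.

To bound $W$, note that $(4R)^{u-v}\lesssim8^{-v}$. If $u\le\alpha-1/2$, use $v-u\ge1/2$,
$v^{-2}\le(v-\alpha)^{-1/2}$ and Eq.~\eqref{concave}. If $u>\alpha-1/2$, use
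$|\sin(N\tau(v))|/(v-u)\lesssim N(v-\alpha)^{-1/2}$ and
$N\e^{NA(\alpha-1/2)}\lesssim\e^{NA(\alpha-1)}$.\QED

\subsection{Proof of Theorem~\ref{main}(i)}

We first construct two shape measures with continuous parts, and then replace them by
measures with few atoms. Set
\[
\begin{array}{lll}
R=2, & \nu=\delta_\alpha+\delta_S,\quad S=\alpha+2\log\log n, & \text{if }b=\infty;\\[2pt]
R=(2\log n)^{1/\alpha},\quad & \nu=\delta_\alpha, & \text{if }b<\infty .
\end{array}
\]
In both cases $\int R^s\nu(ds)\ge2\log n$. Choose an admissible $N$ with
$\e^{NK}\asymp\sqrt n\,R^{\alpha/2}$. For a small constant $\eta>0$, let
\[
\eps=\eta\,\e^{-NA(\alpha-1)},\qquad \mu(ds)=\nu(ds)+\rho(s)\,ds .
\]
Then $\eps\asymp(nR^\alpha)^{-\kappa}$, which is the claimed lower rate.

\medskip
\underline{Step 1: expanding the shift.} The endpoint $-\eps$ and the measure $\mu$ give
the hazard $\lambda(x)=\int s(x+\eps)^{s-1}\mu(ds)$. Let $\mu_j$ be the image of
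$\binom sj\mu(ds)$ under $s\mapsto s-j$, restricted to $(u_0,\infty)$. Each $\mu_j$ is
nonnegative, and $\mu_0=\mu$. Apply Lemma~\ref{binom} with exponent $s-1$ and order
$s-u_0$, and use $s\binom{s-1}j=(s-j)\binom sj$. For $\eps\le x\le R$ this gives
\begin{equation}\label{expand}
\Big|\lambda(x)-\sum_{j\ge0}\eps^j\int ux^{u-1}\mu_j(du)\Big|
\le x^{u_0-1}\int s2^s\eps^{s-u_0}\mu(ds)\lesssim\eps^qx^{u_0-1}.
\end{equation}
The bounds $\binom{u+j}j\le(1+u)^j$ for $u>0$ and $\binom sj\le s^j/j!$ for $s>j$ give
\begin{equation}\label{masses}
\mu_j\big((u_0,\alpha)\big)\le3(1+\alpha)^j,\qquad
\sum_{j\ge1}\eps^j\|\mu_j\|\le\int(\e^{\eps s}-1)\mu(ds)\to0 .
\end{equation}

\underline{Step 2: removing the shapes below $\alpha$.} Define
\[
\Delta(v)=\sum_{j\ge1}\eps^j\int_{(u_0,\alpha)}W(u,v)\,\mu_j(du),\qquad
\widetilde\mu=\mu+\sum_{j\ge1}\eps^j\mu_j\big|_{[\alpha,\infty)}+\Delta(v)\,dv .
\]
The measure $\mu_j$ is supported on $u\ge\alpha-j$. Lemma~\ref{carleman} and
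Eq.~\eqref{masses} therefore give $|\Delta|\le C\rho\sum_{j\ge1}\eta^j(1+\alpha)^j$. Fix
$\eta$ so small that this is at most $\rho$. Then $\widetilde\mu$ is supported in
$[\alpha,b]$, and
\[
\widetilde\mu\ge\nu,\qquad \|\widetilde\mu\|\le3+o(1)\le L .
\]

Let $\widetilde\lambda(x)=\int vx^{v-1}\widetilde\mu(dv)$ be the hazard with endpoint $0$.
On $[\eps,R]$, the difference $\lambda-\widetilde\lambda$ is the error in
Eq.~\eqref{expand} plus $\sum_{j\ge1}\eps^j\int_{(u_0,\alpha)}r_u\,\mu_j(du)$. By
Minkowski's inequality, Lemma~\ref{carleman} and $q\kappa>1/2$,
\begin{equation}\label{close}
\Big(\int_\eps^R(\lambda-\widetilde\lambda)^2x^{1-\alpha}dx\Big)^{1/2}
\lesssim\eps^qR^{\alpha/2}+R^{\alpha/2}\e^{-NK}\lesssim n^{-1/2}.
\end{equation}

\underline{Step 3: reducing the number of risks.} Let $\sigma$ be either $\mu-\nu$ or
$\widetilde\mu-\nu$. We construct a finitely supported $\sigma^*\ge0$ on $[\alpha,b]$ with
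$\|\sigma^*\|\le\|\sigma\|$ and
\begin{equation}\label{quad}
\sup_{0<y\le R+1}\Big|\int sy^{s-1}(\sigma-\sigma^*)(ds)\Big|\lesssim n^{-\alpha}.
\end{equation}
If $b<\infty$, put $T=b$. If $b=\infty$, then $R+1=3$ and
\[
\int4^s\sigma(ds)\le2\int4^s\e^{\eps s}\mu(ds)\lesssim5^S\lesssim n .
\]
In this case we delete the part of $\sigma$ beyond $T=C\log n$. For large $C$, this
causes an error $O(n^{-\alpha})$ in Eq.~\eqref{quad}.

Split $[\alpha,T]$ at the points $2^i\alpha$, so that each piece lies in an interval
$[l,2l]$ with $\alpha\le l\le T$. On the disc $|s-3l/2|\le3l/4$ we have $\re s>1$, and hence
$|sy^{s-1}|\le|s|(R+1)^{|s|}\le n^{C}$. The Taylor polynomial of degree $d$ about $3l/2$
therefore approximates $s\mapsto sy^{s-1}$ on $[l,2l]$ within $3n^C(2/3)^d$. This is at
most $n^{-\alpha}$ for some $d=O(\log n)$.

By Carath\'eodory's theorem, on the closure of each piece there is a nonnegative measure
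with at most $d+2$ atoms whose moments of orders $0,\dots,d$ equal those of $\sigma$ on
that piece. Let $\sigma^*$ be the sum of these measures. It satisfies Eq.~\eqref{quad}. It
has $O(\log n\log\log n)$ atoms if $b=\infty$, and $O(\log n)$ atoms if $b<\infty$.

\medskip
\underline{Step 4: conclusion.} Adding $\nu$ back gives measures $\mu^*$ and
$\widetilde\mu^*$ such that $P_{-\eps,\mu^*}$ and $P_{0,\widetilde\mu^*}$ belong to
$\cQ_{k_n}(\alpha,b)$. Their hazards still satisfy Eq.~\eqref{close}, because
$n^{-2\alpha}\eps^{2-\alpha}\lesssim1/n$. Both hazards are at least $x^{\alpha-1}$ for
$x>0$. Both cumulative hazards are $O(\eps^\alpha)=o(1/n)$ at $\eps$, since
$\alpha\kappa>1$, and are at least $2\log n$ at $R$. Lemma~\ref{hell} with $x_1=\eps$ and
$x_2=R$ gives $h^2\lesssim1/n$ and completes the proof.\QED

\subsection{Proofs of Theorem~\ref{main}(ii) and Theorem~\ref{adapt}}

For $b=\infty$, we show that $\widehat\theta(a)-\theta=O_P(n^{-\kappa})$ uniformly over the
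class and over deterministic
\begin{equation}\label{a}
a\in[\alpha-C_0/\log n,\ \alpha],
\end{equation}
where $C_0$ is any fixed constant. For $b<\infty$, we use Eqs.~\eqref{g} and
\eqref{estimator} with $a=\alpha$, $A_a=A$ and an admissible $N$ such that
$\e^{NK}\asymp\sqrt n$. In both cases $A_a\le A$ on $[\alpha/2,a]$, and
\[
x_n\asymp n^{-1/\alpha},\qquad
\e^{NA_a(\alpha-1)}\asymp\e^{NA(\alpha-1)}\asymp n^\kappa .
\]

The function $\varphi$ is analytic on $\re z>a/2$ and continuous up to the boundary, with
$|\varphi(z)|\lesssim\sqrt n\,|z|^{-3}4^{-\re z}$. Thus $g$ is continuously
differentiable, and it is real by symmetry. Moving the contour to the right shows that
$g(x)=0$ for $x\ge1/4$. Mellin inversion and Plancherel's theorem give
\begin{equation}\label{mellin}
\int_0^\infty g(x)x^{u-1}dx=\varphi(u)\quad(u>a/2),\qquad
\int_0^\infty\big(g^2+x^2g'^2\big)x^{a-1}dx\lesssim n .
\end{equation}
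Since $a\le\alpha$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{CS}
\int_0^y|g(x)|x^{\alpha-1-p}dx\lesssim\sqrt n\,y^{\alpha/2-p},
\qquad 0<y\le1,\quad 0\le p\le q .
\end{equation}

By translation, assume $\theta=0$. We have $V(x)\ge x^\alpha/L$ for $x\ge0$, and
$\lambda(x)\lesssim x^{\alpha-1}$ on $(0,1/2]$. Hence
$P(X_{(1)}>Bx_n)\le\exp(-cB^\alpha)$. Fix a large $B$ and consider $|t|\le Bx_n$.
Constants below may depend on $B$ and $C_0$.

\medskip
\underline{Step 1: the noise.} Let $Y(x)=\#\{i:X_i\ge x\}$, and let
$\mathbb M(x)=\#\{i:X_i\le x\}-\int_0^xY\lambda$ be the counting process martingale. Its
predictable variation is $\int_0^xY\lambda$ \citep{Andersen}. Put $y_0=n\e^{-L}/2$. The
event $\{Y(1/2)\ge y_0\}$ has probability tending to one uniformly. On this event,
$T_n(t)=m(t)+Z(t)$, where
\[
m(t)=\int g_n(x)\lambda(x+t)\,dx,\qquad
Z(t)=\int g_n(x-t)\frac{\mathbb I(Y(x)\ge y_0)}{Y(x)}\,d\mathbb M(x).
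\]
On the support of $g_n$ we have $\lambda(x+t)\lesssim x^{a-1}$ and
$|g_n'|\lesssim(|g|+x|g'|)/x_n$. The martingale isometry and Eq.~\eqref{mellin} give
$\mathbb EZ(t)^2\lesssim1$ and $\mathbb EZ'(t)^2\lesssim x_n^{-2}$. Integrating $Z'$, we
obtain
\begin{equation}\label{noise}
\mathbb E\sup_{|t|\le Bx_n}|Z(t)|\lesssim1 .
\end{equation}

\underline{Step 2: the mean.} For $(B+2)x_n\le x\le1/4$ we have $g_n=g$, and
Lemma~\ref{binom} gives
\[
\Big|\lambda(x+t)-\sum_{0\le j<q}t^j\int s\binom{s-1}jx^{s-1-j}\mu(ds)\Big|
\lesssim|t|^qx^{\alpha-1-q}.
\]
On $0<x<(B+2)x_n$, we have $|g_n(x)|\lambda(x+t)\lesssim|g(x)|x^{\alpha-1}$, and the
$j$-th term of the sum is $O(x_n^jx^{\alpha-1-j})$. By Eq.~\eqref{CS}, this range
contributes $O(\sqrt n\,x_n^{\alpha/2})=O(1)$ both to $m(t)$ and to the integral of $g$
against the sum. Eqs.~\eqref{mellin} and \eqref{CS} now give
\begin{equation}\label{mean}
m(t)=\sum_{0\le j<q}I_jt^j+O\big(1+\sqrt n\,|t|^q\big),\qquad
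I_j=\int s\binom{s-1}j\varphi(s-j)\,\mu(ds).
\end{equation}

Shapes with $s-j\ge a$ satisfy $|\varphi(s-j)|\le4^{j-s}$, so together they contribute
$O(1)$ to $I_j$. The remaining shapes contribute positive terms, with
$\varphi(s-j)\lesssim\e^{NA(\alpha-j)}$. The atom at $\alpha$ contributes at least
$cn^\kappa$ to $I_1$. Using the strict form of Eq.~\eqref{concave}, we find
\[
I_0=O(1),\qquad I_1\gtrsim n^\kappa,\qquad
-C\le I_j\le o(n^{j\kappa})\quad(2\le j<q).
\]
By Eq.~\eqref{q}, $\sqrt n\,x_n^{q-1}=o(n^\kappa)$, so the term $\sqrt n\,|t|^q$ in
Eq.~\eqref{mean} is $o(n^\kappa|t|)$. Hence there are $c,C$, independent of $M$, such that
for each fixed $M$ and all large $n$,
\[
m(t)\ge cM-C\quad\text{on }[Mn^{-\kappa},Bx_n],\qquad m(-Mn^{-\kappa})\le-cM+C .
\]

\underline{Step 3: conclusion.} Suppose that $X_{(1)}\le Bx_n$, $Y(1/2)\ge y_0$ and
$\sup|Z|<cM-C$. Then $T_n(-Mn^{-\kappa})<0$, and $T_n(t)>0$ for
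$Mn^{-\kappa}\le t\le X_{(1)}$. Since $X_{(1)}\ge0$, it follows that
$|\widehat\theta(a)|\le Mn^{-\kappa}$. By Eq.~\eqref{noise}, these events hold with
probability arbitrarily close to one if we take first $B$ and then $M$ large. This proves
Theorem~\ref{main}(ii).\QED

\medskip
\noindent\textit{Proof of Theorem~\ref{adapt}.} Split the sample into two halves, and write
$n$ for the size of each. In the first half, let $U=X_{(2)}-X_{(1)}$. The variables
$V(X_i)$ are standard exponential. We can therefore choose $C_1$, depending only on
$\gamma$ and $L$, such that $LV(X_{(2)})\le C_1/n$ with probability at least $1-\gamma/2$.
Set
\[
a=\frac{\log(n/C_1)}{\log(1/U)},
\]
and replace this value by $3$ if it does not belong to $(2,\infty)$.

On the event just described, $U^\alpha\le(X_{(2)}-\theta)^\alpha\le C_1/n$, so the ratio
is at most $\alpha$. On the same event,
$V(X_{(2)})-V(X_{(1)})\lesssim n^{-(\alpha-1)/\alpha}U$. The left side is exponential with
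mean $1/(n-1)$. Hence $U\gtrsim n^{-1/\alpha}$ outside a further event of probability
$\gamma/4$. For a suitable $C_0$, Eq.~\eqref{a} thus holds with probability at least
$1-3\gamma/4$. Compute $\widehat\theta(a)$ from the second half, and apply the preceding
proof conditionally on the first half.\QED

\subsection{Proof of Theorem~\ref{main}(iii)}\label{sec:filter}

Let $F_n$ be the empirical distribution function. Choose a law in the class that minimizes
the Kolmogorov distance to $F_n$ up to $1/n$, and use its endpoint. A measurable choice can
be made from a countable dense set of parameters. The chosen law is at Kolmogorov distance
$O_P(n^{-1/2})$ from the true law.

It remains to compare two laws $F,\widetilde F$ of the class with
$\|F-\widetilde F\|_\infty$ small. Translate and label them as $P_{-\eps,\mu}$ and
$P_{0,\widetilde\mu}$, with $\eps\ge0$. We have $\widetilde V(0)=0$ and
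$V(0)\ge\min(\eps,1)^\alpha/L$. In particular $\eps\le1/4$, and so $V,\widetilde V\le L$ on
$[0,1/2]$. Therefore
\begin{equation}\label{crude}
\eps^\alpha\lesssim\|F-\widetilde F\|_\infty,\qquad
\sup_{[0,1/2]}|V-\widetilde V|\lesssim\|F-\widetilde F\|_\infty .
\end{equation}
List the atoms of $\widetilde\mu$ as $\widetilde s_1,\dots,\widetilde s_k$, with
repetitions if necessary, and put
\[
\Pi(y)=y\prod_{i=1}^k\big(y-2^{-\widetilde s_i}\big)^2=\sum_{l=1}^{2k+1}p_ly^l .
\]
Then $\Pi\ge0$ on $(0,\infty)$, $\sum_l|p_l|\le4^k$, and
$\sum_lp_l\widetilde V(2^{-l}x)=0$ for all $x>0$. So far, the argument applies equally to
$\cR_k(\alpha)$.

Uniformly in $s\ge2$, Taylor's formula gives
\[
\sum_lp_l(2^{-l}+\eps)^s=\Pi(2^{-s})+\eps s\,\Pi(2^{1-s})+O(4^k\eps^2).
\]
In $\cQ_k(\alpha,b)$ all $\widetilde s_i\ge\alpha$, so
$\Pi(2^{1-\alpha})\gtrsim4^{-\alpha k}$. Integrating against $\mu$ and using
Eq.~\eqref{crude}, we obtain
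\[
4^{-\alpha k}\eps\lesssim4^k\|F-\widetilde F\|_\infty+4^k\eps^2,
\]
with a constant independent of $k$. For our estimator,
$\eps=O_P(n^{-1/(2\alpha)})$ by Eq.~\eqref{crude}. Since $4^{(\alpha+1)k}=n^{o(1)}$, the
last term can be absorbed into the left side, and the claim follows.\QED

\subsection{Proof of Theorem~\ref{weak}}

In this proof, constants may also depend on $k$.

\medskip
\underline{Lower bounds.} Let $d=\min(k,\lfloor\alpha/2\rfloor+1)$ and consider
\[
V(x)=(x+\eps)_+^\alpha,\qquad
\widetilde V(x)=\sum_{0\le j<d}\binom\alpha j\eps^jx_+^{\alpha-j}.
\]
For small $\eps$, both laws belong to $\cR_k(\alpha)$. By Lemma~\ref{binom},
$|\lambda-\widetilde\lambda|\lesssim\eps^dx^{\alpha-1-d}$ for $x\ge\eps$.
Lemma~\ref{hell} then gives
\begin{equation}\label{pair}
h^2\lesssim\eps^\alpha+\eps^{2d}\int_\eps^\infty x^{\alpha-2d-1}\e^{-x^\alpha/2}dx
\lesssim
\begin{cases}
\eps^\alpha,&\alpha<2k,\\
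\eps^{2k}\log(1/\eps),&\alpha=2k,\\
\eps^{2k},&\alpha>2k.
\end{cases}
\end{equation}
Here $2d>\alpha$ in the first case and $d=k$ in the other two. The three lower rates follow.

\medskip
\underline{Upper bound for $\alpha<2k$.} Use $X_{(1)}$. For $0<x\le1$ we have
$P(X_{(1)}>\theta+x)\le\exp(-nx^\alpha/L)$.

\medskip
\underline{Upper bound for $\alpha>2k$.} We keep the notation of
Appendix~\ref{sec:filter}. For $\alpha\ge2k$, we claim that
\begin{equation}\label{scale}
\sum_lp_l\,(V-\widetilde V)(2^{-l}x)\gtrsim\Big(\frac\eps x\Big)^k\int x^s\mu(ds),
\qquad C\eps\le x\le1 .
\end{equation}
Put $t=\eps/x$ and $\psi(s)=\sum_lp_l(2^{-l}+t)^s$. The left side of Eq.~\eqref{scale}
equals $\int x^s\psi(s)\mu(ds)$.

For $1\le s\le\alpha$, let $J=\min(k,\lfloor s+1/2\rfloor)$. Then
\[
\psi(s)=\sum_{j=0}^J\binom sjt^j\,\Pi(2^{j-s})+O(t^{J+1}),
\]
and these binomial coefficients are bounded below by a positive constant. One of the
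numbers $s,s-1,\dots,s-J$ is at distance at least $1/2$ from every $\widetilde s_i$. If
$J=k$, this follows from the pigeonhole principle. If $J<k$, it follows from $s-J<1/2$ and
$\widetilde s_i\ge1$. The corresponding value of $\Pi$ is bounded below, and the other
terms of the sum are nonnegative. Thus $\psi(s)\gtrsim t^J\ge t^k$ for small $t$.

For $s>\alpha\ge2k$, the Taylor terms up to order $k$ are nonnegative. Since
$2^{-l}+t\le3/4$, we get $\psi(s)\ge-Ct^{k+1}$ uniformly in $s$. Finally,
$\int_{[1,\alpha]}x^s\mu(ds)\ge x^\alpha/L$ and
$\int_{(\alpha,\infty)}x^s\mu(ds)\le Lx^\alpha$. These bounds prove Eq.~\eqref{scale}.

Taking $x=1$ and using Eq.~\eqref{crude} gives $\eps^k\lesssim\|F-\widetilde F\|_\infty$.
The minimum distance estimator over $\cR_k(\alpha)$ therefore attains $n^{-1/(2k)}$.

\medskip
\underline{Upper bound for $\alpha=2k$.} We integrate Eq.~\eqref{scale} over many scales.
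Let $x_0=n^{-1/(16k^2)}$. For $1\le l\le2k+1$, and for a law $P$ of the class with endpoint
$\theta$, define
\[
f_{t,l}(y)=\int_{x_0}^1\mathbb I(y\le t+2^{-l}x)\,x^{-k-1}dx,\qquad
G(P)=\int_{x_0}^1F(\theta+x/2)\,x^{-2k-1}dx .
\]
Write $Pf=\int f\,dP$, and let $P_n$ be the empirical measure. We have
$G(P)\gtrsim\log n$. Writing $f_{\theta,l}^2$ as a double integral shows that
$Pf_{\theta,l}^2\le2G(P)$. Let $\widehat P$, with endpoint $\widehat\theta$, minimize
\[
D_n(P)=\|F_n-F\|_\infty+G(P)^{-1/2}\max_l|(P_n-P)f_{\theta,l}|
\]
over the class up to $1/n$. At the true law, $\mathbb ED_n(P)\lesssim n^{-1/2}$. It
therefore suffices to work on the event where both $D_n(P)$ and $D_n(\widehat P)$ are at most
$Mn^{-1/2}$, with constants allowed to depend on $M$.

By Eq.~\eqref{crude}, $\eps=|\widehat\theta-\theta|\lesssim n^{-1/(4k)}$, so
$\eps x_0^{-2k}\to0$. Each distribution function in the class is Lipschitz up to distance
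$3/4$ beyond its endpoint, with a common constant. Hence $G(\widehat P)=G+o(1)$, where
$G=G(P)$. The total variation of $f_{\theta,l}-f_{\widehat\theta,l}$ is
$O(\eps x_0^{-k-1})=o(1)$. Its integral against $P_n-P$ or $P_n-\widehat P$ is therefore
$o(n^{-1/2})$. Translating and labelling the two laws as in Appendix~\ref{sec:filter}, we
conclude that for each $l$,
\begin{equation}\label{integrated}
\Big|\int_{x_0}^1(F-\widetilde F)(2^{-l}x)\,x^{-k-1}dx\Big|\lesssim\sqrt{G/n}.
\end{equation}

On $[0,1/2]$ we have $V-\widetilde V=(F-\widetilde F)(1+O(F+\widetilde F))$. Also
$(F+\widetilde F)(x/2)\lesssim x$ on $[x_0,1]$, so the Cauchy--Schwarz inequality gives
\[
\int_{x_0}^1(F+\widetilde F)(x/2)\,x^{-k-1}dx
\lesssim\Big(\int_{x_0}^1(F+\widetilde F)(x/2)\,x^{-2k-1}dx\Big)^{1/2}\lesssim\sqrt G .
\]
Thus Eq.~\eqref{integrated} also holds with $V-\widetilde V$ in place of $F-\widetilde F$.
Multiply Eq.~\eqref{scale} by $x^{-k-1}$ and integrate over $[x_0,1]$. Since
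$\int x^s\mu(ds)\ge F(-\eps+x/2)$, this yields $\eps^kG\lesssim\sqrt{G/n}$. Hence
$\eps^{2k}\lesssim1/(nG)\lesssim1/(n\log n)$, which completes the proof.\QED

\end{document}
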